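\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large Markov switching and universal dynamics in graph-based\\ excitatory--inhibitory threshold--linear networks}\\[3mm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Neural activity often passes through a sequence of metastable states, and such sequences are commonly fitted by Markov models. Zang and Curto found numerically that excitatory-inhibitory threshold-linear networks (E-I TLNs) on paths and cycles switch chaotically, in an order set by the graph. We prove that, for every fixed positive choice of the model parameters, a suitable unweighted graph reproduces any finite continuous-time Markov chain to any prescribed accuracy. Each state is represented by an assembly of neurons. Throughout a trapping region, transitions forbidden by the chain never occur. For initial conditions drawn uniformly from an open part of a cross-section, every jump and rescaled dwell time has nearly the Markov law, conditionally on the whole earlier itinerary. The attracting set is uniformly hyperbolic, and each non-absorbing state carries a chaotic saddle. The proof rests on a universality theorem: by changing only the graph, any smooth map on a trapping domain can be approximated, together with its derivative, by a return map of the network whose other directions are strongly contracted. The graphs are large and contain auxiliary neurons.

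\tableofcontents

\section{Introduction}

Ensembles of neurons in the gustatory cortex hold a pattern of activity for a variable time and then move abruptly to another. Such recordings are analyzed with hidden Markov models~\cite{jones}. A Markov model specifies which transitions can occur, how likely they are, and how long the states last. It does not say how a circuit produces them.

Several mechanisms have been proposed. Fluctuations can move a clustered spiking network between assemblies~\cite{lkd}, and noise can drive an orbit around a heteroclinic network built from a given graph~\cite{ap}. Chaotic itinerancy~\cite{kt} needs no noise. In this direction, Inoue, Nakajima and Kuniyoshi trained chaotic networks to follow prescribed transition rules~\cite{ink}, and Morrison and Young designed planar maps that match measured switching statistics in simulation~\cite{my}. Markov limits have been proved for metastable expanding maps of the interval~\cite{dw}. In the deterministic designs, the real-valued weights or the map itself are at the designer's disposal.

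Graph-based E-I TLNs~\cite{curto} leave much less freedom. All excitatory neurons are identical and receive the same constant input, all edges have the same positive weight, and there is one inhibitory neuron, which treats every excitatory neuron alike. These networks and the related combinatorial TLNs~\cite{mdic,lo} have a well-developed theory of fixed points. Less is proved about their dynamic attractors; see~\cite{bel} for periodic orbits. Zang and Curto~\cite{zc} observed \emph{sequential chaotic oscillations} (SCOs) in simulations on paths and cycles, under strong inhibition and with unstable singleton fixed points. They proposed SCOs as a mechanism for sequential metastability, and conjectured that the metastable states are chaotic saddles. This raises the question of which kinds of sequential metastability a graph alone can encode.

Here we show that a graph can encode every finite Markov chain, to any accuracy, when states are represented by assemblies (Theorem~\ref{thm:markov}). The chain may branch and may have absorbing states. The accuracy does not deteriorate with time, and the allowed order of states is respected by every orbit in a trapping region. The result holds for all positive parameter values, and hence in the strong, moderate and weak inhibition regimes alike.

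The main step is Theorem~\ref{thm:universal}, which says that at fixed parameters the return maps of graph-based E-I TLNs approximate every smooth map on a trapping domain. Universality theorems for recurrent networks are classical~\cite{fn,vak}, but they use freely chosen weights of both signs. In our setting the excitatory subnetwork is cooperative, and the only negative feedback is one scalar that the graph cannot target. In addition, strong self-excitation drives active neurons with identical inputs apart, so a group of neurons cannot simply be treated as one unit with a larger weight.

We get around both obstacles with an E-I oscillation. Zang and Curto noticed that differences between excitatory neurons can grow while the neurons are active, and yet be erased while all of them are below threshold. We build a network that is below threshold almost all the time and computes during short bursts. The construction needs large graphs, and it does not settle the conjectures of~\cite{zc} for paths and cycles with one neuron per state.

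Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:results} constructs the graphs and proves the two theorems, using technical statements that are proved in the Appendix. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph-based E-I TLNs.}
Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$, without loops or repeated edges. Let $a,c,\theta,\tau>0$, where $\tau$ is the inhibitory timescale. The E-I TLN on $G$ is
\begin{equation}\label{eq:model}
\dot x_i=-x_i+[y_i]_+,\qquad y_i=cx_i+a\sum_{j\to i}x_j-x_I+\theta,\qquad
\tau\dot x_I=-x_I+\Big[c\sum_{j=1}^n x_j\Big]_+ ,
\end{equation}
with $[y]_+=\max(y,0)$. It defines a flow on $\R^{n+1}$ that preserves the nonnegative orthant in forward time. The four parameters are arbitrary and are never varied. Dividing $x$ by $\theta$, we assume $\theta=1$ in all proofs.

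\paragraph{Return maps.}
We follow the network from one E-I oscillation to the next.

\begin{definition}[Trapping section]
A \emph{trapping section} is a bounded, relatively open subset $\cU$ of a hyperplane in $\R^{n+1}$ such that the flow is transverse to $\overline\cU$, the first return map $P$ of $\overline\cU$ is everywhere defined and is a $C^1$ diffeomorphism onto its image, and $P(\overline\cU)\subset\cU$.
\end{definition}

The set $\cA=\bigcap_{k\ge0}P^k(\cU)$ is then compact and invariant, and it attracts $\cU$. We call the orbit segment from $P^kx$ to $P^{k+1}x$ \emph{oscillation $k$} of $x$. Neuron $i$ \emph{fires} during an oscillation if $y_i>0$ at some time in it. A set of neurons fires if one of its members does.

\paragraph{Norms.}
The number of neurons will tend to infinity, so we use sup norms and the associated operator norms. The average $\av X_C$ of the coordinates of $X$ over a set $C$ is a linear functional of norm one. For $0<\alpha<1$, let $[\,\cdot\,]_\alpha$ be the $\alpha$-H\"older seminorm, and put
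\[
\|g\|_{1+\alpha}=\sup|g|+\sup|Dg|+[Dg]_\alpha .
\]
Suppose that $\|g\|_{3/2}\le C$ and $|g|\le\eta$ on the $r$-neighborhood of a set. On the set itself, Taylor's formula gives $|Dg|\le2\eta/t+Ct^{1/2}$ for $0<t<r$, and we also have $[Dg]_{1/4}\le(2C\sup|Dg|)^{1/2}$. Thus uniform convergence and a $C^{3/2}$ bound on a fixed neighborhood imply $C^{5/4}$ convergence, whatever the dimension. We refer to this as \emph{interpolation}.

\section{Results}\label{sec:results}

We first describe the oscillation that serves as a clock. We then attach further neurons to it, compute the resulting return map, and choose the connections.

\subsection{The pacemaker}\label{sec:pace}

A large group of neurons with suitable recurrent excitation alternates between short bursts and long silences. This subsection treats the limiting equations for the two phases; they are derived from~\eqref{eq:model} in the Appendix. The variable $E$ is $c$ times the total activity of the group.

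\paragraph{The burst.}
Fix $0<\gamma<2\sqrt{c/\tau}$, and put $\omega=\sqrt{c/\tau-\gamma^2/4}$ and $\rho=e^{\pi\gamma/(2\omega)}$. Every $\rho>1$ arises from some $\gamma$. During a burst, the rescaled input $U$ to the group satisfies
\begin{equation}\label{eq:burst}
U'=(1-E)/\tau+\gamma[U]_+,\qquad E'=c[U]_+ .
\end{equation}
Start with $U<0$ and $E\in(0,1)$, and let $v=v(E)=(1-E)/\tau$ be the initial speed. Up to a shift of time, $U=v\Phi$, where
\[
\Phi(t)=\begin{cases}t,&t\le0,\\ \omega^{-1}e^{\gamma t/2}\sin\omega t,&0\le t\le\pi/\omega,\\ -\rho\,(t-\pi/\omega),&t\ge\pi/\omega.\end{cases}
\]
The final speed is $-\rho v$, so the burst replaces $E$ by $E^+=1+\rho(1-E)$. A neuron whose rescaled input is $U+Y$, with $Y$ constant, gains the activity
\[
F(Y,E)=\int_\R[Y+v\Phi(t)]_+\,dt .
\]
The function $\Phi$ is $C^1$, and its only critical point is a nondegenerate maximum. Hence $\partial_YF=|\{t:v\Phi(t)>-Y\}|$ is locally $\frac12$-H\"older. Since $F$ is homogeneous of degree one in $(Y,v)$, it is locally $C^{3/2}$ in $(Y,E)$. It vanishes for $Y\le-v\max\Phi$, and
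\[
F(Y,E)=F(0,E)+\frac\pi\omega Y+C_EY^2\quad\text{for }Y\ge0,\qquad C_E=\frac{1+1/\rho}{2v}.
\]
So the $Y$-derivative of $F-C_E[Y]_+^2$ is bounded and globally $\frac12$-H\"older. For fixed $E$ it follows that
\begin{equation}\label{eq:square}
\frac{F(\lambda Y,E)}{C_E\lambda^2}\longrightarrow[Y]_+^2\quad\text{in $C^{3/2}$ on bounded intervals, as }\lambda\to\infty .
\end{equation}

\paragraph{The silence.}
After the burst, the unscaled input $u$ solves $\tau\dot u=1-u-E^+e^{-t}$ with $u(0)=0$. It returns to zero at the time $t(E)>0$ given by
\begin{equation}\label{eq:flight}
\int_0^{t(E)}e^{t/\tau}(1-E^+e^{-t})\,dt=0 .
\end{equation}
The integrand changes sign once and tends to $+\infty$, so this root is unique and simple, and is smooth in $E$. All excitatory activities are multiplied by $q(E)=e^{-t(E)}$. The next burst starts from $R(E)=q(E)E^+\in(0,1)$.

\begin{lemma}[Stable pacemaker]\label{lem:pace}
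For every sufficiently large $T$ there is a $\gamma$ for which $R$ has a fixed point $E_*$ with $t(E_*)=T$. The multiplier $\mu=R'(E_*)$ tends to zero as $T\to\infty$.
\end{lemma}

\begin{proof}
Put
\[
E^+=\frac{\int_0^Te^{t/\tau}dt}{\int_0^Te^{t/\tau-t}dt},\qquad E_*=e^{-T}E^+,\qquad\rho=\frac{E^+-1}{1-E_*}.
\]
Then $0<E_*<1<E^+$. As $T\to\infty$, the number $E^+$ is asymptotic to $(1-\tau)e^T$, $e^T/T$ or $(\tau-1)e^{T/\tau}$, according as $\tau<1$, $\tau=1$ or $\tau>1$. Hence $E_*\to[1-\tau]_+<1$, $\rho\to\infty$, and $\rho=O(E^+)$. For large $T$ this $\rho$ comes from some $\gamma$, and $E_*$ is the required fixed point.

The substitution $z=E^+e^{-t}$ turns~\eqref{eq:flight} into $\int_{R(E)}^{E^+}(1-z)z^{-1-1/\tau}dz=0$. Differentiating at $E_*$ gives $\mu=\rho^2e^{-(1+1/\tau)T}$. This is $O(e^{-|1-1/\tau|T})$ if $\tau\ne1$, and $O(T^{-2})$ if $\tau=1$.
\end{proof}

\subsection{The graph and its return map}\label{sec:graph}

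The graph is built from the groups in Table~\ref{tab:groups}. Its data are $\gamma$, a finite set of indices $b$, integers $k_{jb}$ for $1\le j\le J$, and real numbers $W_{bj}\ge0$ for $0\le j\le J$. Fix an integer $M\ge\max(1,\max|k_{jb}|)$, and let $1/\eps$ be a large integer.

\begin{table}[ht]
\centering
\caption{Groups of excitatory neurons}\label{tab:groups}
\medskip
\begin{tabular}{l|l|l}\hline
group&number of neurons&rescaled activity\\\hline
pacemaker $C_0$&$\eps^{-4}$&$X_i=\eps^{-4}x_i$\\
computing groups $C_j$, $1\le j\le J$&$1+\max_b\lfloor W_{bj}\eps^{-3}/a\rfloor$&$X_i=\eps^{-4}x_i$\\
relay groups $R_b$&$2M$&$B_i=\eps^{-2}x_i$\\\hline
\end{tabular}
\end{table}

Order each group. Let $H_0$ consist of the first $\lfloor\gamma\eps^{-2}/a\rfloor$ vertices of $C_0$. The \emph{hub} $H$ consists of $H_0$ and the first $M$ vertices of each $R_b$. The edges are as follows.
\begin{enumerate}
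\item Every hub vertex sends an edge to every other vertex, except as modified in item 2.
\item For $j\ge1$, every vertex of $C_j$ receives edges from the first $M+k_{jb}$ vertices of $R_b$, in place of the first $M$.
\item For $j\ge0$, every vertex of $R_b$ receives edges from the set $C_{jb}$ of the first $\lfloor W_{bj}\eps^{-3}/a\rfloor$ vertices of $C_j\setminus H$.
\end{enumerate}
Item 2 produces signed weights as deviations from a common excitatory input. A related offset is used in~\cite{pae} to enforce Dale's law.

Set
\[
u=1-x_I+a\sum_{i\in H}x_i,\qquad E=c\av X_{C_0}.
\]
Let $c_i=c-a$ for $i\in H$ and $c_i=c$ otherwise; this accounts for the absence of loops. The inputs are
\begin{equation}\label{eq:inputs}
y_i=u+\eps^2Y_j(B)+c_i\eps^4X_i\quad(i\in C_j),\qquad y_i=u+\eps Z_b(X)+O(\eps^2)\quad(i\in R_b),
\end{equation}
where the error term is linear in $(X,B)$, $Y_0=0$, and
\[
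Y_j(B)=a\sum_bk_{jb}\av B_{R_{bj}},\qquad Z_b(X)=\sum_{j=0}^JW_{bj}\av X_{C_{jb}} .
\]
Here $R_{bj}$ is the set of $|k_{jb}|$ vertices added or removed in item 2. Terms with coefficient zero are omitted.

For a constant $\Lambda>0$, let $\Sigma$ be the hyperplane $u=-\Lambda\eps^2$. It has coordinates $(X,B)\in\R^n$. Define the map $P_0:(X,B)\mapsto(X',B')$ by
\begin{equation}\label{eq:P0}
\begin{aligned}
X_i'&=q(E)\big(X_i+F(Y_j(B),E)\big)&&(i\in C_j),\\
B_i'&=q(E)B_i+\kappa(E)Z_b(X')^2&&(i\in R_b),
\end{aligned}
\qquad\quad\kappa(E)=\frac1{2\rho\,v(E)q(E)}+\frac1{2v(R(E))}.
\end{equation}
Since $E+cF(0,E)=E^+$, this map sends $E$ to $R(E)$. Consider the convex sets
\[
\cK_L=\{(X,B):\ |X|,|B|\le L,\quad 1/L\le E\le1-1/L,\quad Z_b(X)\ge1/L\text{ for all }b\}.
\]

\begin{proposition}[Return map]\label{prop:return}
Fix the data of the graph and $L$, and then fix a sufficiently large $\Lambda$. The following hold uniformly on $\cK_L$ as $\eps\to0$.
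\begin{enumerate}
\item[\textnormal{(i)}] The orbit leaves $\Sigma$, crosses it once with $E>1$, and meets it again at time $t(E)+o(1)$, each time transversally. The map $P$ to this last point is a local diffeomorphism, and $\|P-P_0\|_{5/4}\to0$.
\item[\textnormal{(ii)}] During this oscillation, all neurons of $C_j$ fire if $Y_j(B)+v(E)\max\Phi\ge1/L$. None of them fires if this quantity is at most $-1/L$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:return}. The two terms of $\kappa$ arise because the relays fire just after one burst and just before the next. Under $P_0$, the difference between any two neurons of the same group is multiplied by $q(E)<1$, however large $c$ is.

\subsection{Universality at fixed parameters}

By~\eqref{eq:square}, a computing group can evaluate a squared ReLU. We therefore consider maps
\begin{equation}\label{eq:ridge}
f(s)=\sum_{j=1}^Jh_j\,[\ell_j(s)]_+^2,\qquad h_j\in\R^d,\qquad\ell_j(s)=k_{j0}+\sum_{r=1}^dk_{jr}s_r,\quad k_{jr}\in\mathbb Z .
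\end{equation}

\begin{lemma}[Approximation]\label{lem:approx}
On a compact cube $\cD\subset\R^d$, every smooth map $\R^d\to\R^d$ is a $C^{5/4}$ limit of maps of the form~\eqref{eq:ridge}. If the map vanishes on $\{s_i\le2/5\}$, then all the $\ell_j$ can be taken negative on $\cD\cap\{s_i\le1/4\}$.
\end{lemma}

The proof is in Section~\ref{app:approx}. The second assertion will let us assign separate neurons to separate metastable states.

\begin{theorem}[Universality]\label{thm:universal}
Let $a,c,\theta,\tau>0$ and $\delta>0$. Let $f:\R^d\to\R^d$ be smooth or of the form~\eqref{eq:ridge}, and let $D$ be a nonempty bounded open set with $f(\overline D)\subset D$. Then there are a graph $G$, a hyperplane in the phase space of its E-I TLN with affine coordinates $(s,w)\in\R^d\times\R^{n-d}$, and an open box $\Omega\ni0$ such that:
\begin{enumerate}
\item[\textnormal{(i)}] The set $\cU=D\times\Omega$ is a trapping section, the return time is within $\delta$ of a constant $T\ge1$, and on $\cU$
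\[
\|P(s,w)-(f(s),0)\|_{5/4}<\delta .
\]
\item[\textnormal{(ii)}] There is a nonempty open box $\Omega_+\subset\Omega$ such that $D\times\Omega_+$ lies in the positive orthant.
\item[\textnormal{(iii)}] If $f$ has the form~\eqref{eq:ridge}, then $G$ contains disjoint sets $C_1,\dots,C_J$ with the following property. In the oscillation starting at $(s,w)\in\cU$, the set $C_j$ fires if $\ell_j(s)\ge0$ and does not fire if $\ell_j(s)\le-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a cube $\cD$ containing a neighborhood of $\overline D$. By Lemma~\ref{lem:approx} we may assume that $f$ has the form~\eqref{eq:ridge}. We choose four constants in this order: $T$ large, $A$ large, $\eta$ small, and $\eps$ small. All estimates before the last choice are uniform in $\eps$.

\emph{Step 1: the connections.} Take $\gamma$ and $E_*$ from Lemma~\ref{lem:pace}, with $q=e^{-T}\le1/2$ and $\mu\le1/2$. Put
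\[
X_*=\frac{E_*}c,\qquad B_*=\frac{\kappa(E_*)A^2X_*^2}{1-q},\qquad\lambda=aB_*,\qquad A'=\frac{AX_*}{2(1-q)\,qC_{E_*}\lambda^2}.
\]
Use a reference relay group $b=0$, and four groups $b=(r,\pm,\nu)$, $\nu\in\{1,2\}$, for each $r\in[d]$. For $b=0$, take $k_{j0}$ from~\eqref{eq:ridge}, $W_{00}=A$, and $W_{0j}=0$ for $j\ge1$. For $b=(r,\pm,\nu)$, take
\[
k_{jb}=\pm(-1)^\nu k_{jr},\qquad W_{b0}=\nu A,\qquad W_{bj}=A'[\pm h_{jr}]_+\qquad(j\ge1).
\]

\emph{Step 2: the coordinates.} Let $\xi_i=X_i/(qC_{E_*}\lambda^2)$ for the computing neurons, let $\hat B_b=\av B_{R_b}/B_*$, and define
\[
s_r=\hat B_{r,+,2}-\hat B_{r,+,1}-\hat B_{r,-,2}+\hat B_{r,-,1}.
\]
Let $\tilde B$ list the $3d$ variables $\hat B_{r,+,1},\hat B_{r,-,1},\hat B_{r,-,2}$. Let $\Delta$ list the differences in rescaled activity between the first neuron and each other neuron, within $C_0$ and within each relay group. Together with $s$, the vector
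\[
w=\Big(\sqrt q\,\xi,\ \ \sqrt q\,\tilde B,\ \ \frac\Delta{\eta^3},\ \ \frac{E-E_*}{\eta^2},\ \ \frac{\hat B_0-1}\eta\Big)
\]
gives affine coordinates on $\Sigma$. The coordinate change and its inverse have norms bounded independently of $\eps$.

Define $\Omega$ by requiring the entries of $\xi$ to lie in $(-\xi_-,\xi_+)$, those of $\tilde B$ in $(-1,B_+)$, and those of the last three blocks of $w$ in $(-1,1)$. We choose positive constants, depending only on $f$ and $\cD$, with
\[
\xi_-\sum_j|h_j|\le\tfrac12,\qquad\xi_+>2\max_{j}\max_{\cD}[\ell_j]_+^2,\qquad B_+>2\Big(2+\xi_+\sum_j|h_j|\Big)^2+\max_{\cD}|s| .
\]

\emph{Step 3: the synchronized map.} The affine subspace $\{\Delta=0,\ E=E_*,\ \hat B_0=1\}$ is invariant under $P_0$. On it we have $Y_j=\lambda\ell_j(s)$, $Z_0=AX_*$, and
\[
Z_{r,\pm,\nu}=AX_*\Big(\nu+\frac{\Psi_r^\pm(\xi)}{2(1-q)}\Big),\qquad\Psi_r^\pm(\xi)=\sum_{j\ge1}[\pm h_{jr}]_+\av\xi_{C_{j,(r,\pm,\nu)}} .
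\]
The functional $\Psi_r^\pm$ does not depend on $\nu$. The choice of $\xi_-$ gives $Z_b\ge AX_*/2$ for $w\in\overline\Omega$ in this subspace. Formula~\eqref{eq:P0} becomes
\[
\xi_i'=q\xi_i+\frac{F(\lambda\ell_j(s),E_*)}{C_{E_*}\lambda^2}\quad(i\in C_j),\qquad
\hat B_{r,\pm,\nu}'=q\hat B_{r,\pm,\nu}+(1-q)\Big(\nu+\frac{\Psi_r^\pm(\xi')}{2(1-q)}\Big)^2 .
\]
Since $(2+z)^2-(1+z)^2=3+2z$, the quadratic terms cancel in $s'$:
\[
s_r'=qs_r+\Psi_r^+(\xi')-\Psi_r^-(\xi').
\]
As $A\to\infty$ we have $\lambda\to\infty$. By~\eqref{eq:square}, these formulas converge in $C^{5/4}$ to those with
\begin{equation}\label{eq:reduced}
\xi_i'=q\xi_i+[\ell_j(s)]_+^2,\qquad s'=f(s)+q\big(s+\Psi^+(\xi)-\Psi^-(\xi)\big).
\end{equation}
For this limit, the functions $s'-f(s)$, $\sqrt q\,\xi'$ and $\sqrt q\,\tilde B'$ of $(s,w)$ all have $C^{5/4}$ norm $O(\sqrt q)$, with a constant depending only on $f$ and $\cD$. By the choice of $\xi_\pm$ and $B_+$, the closed ranges of $\xi$ and $\tilde B$ are sent strictly inside their open ranges.

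\emph{Step 4: the remaining directions.} Fix $T$ and $A$. For small $\eta$, a fixed neighborhood of $\overline D\times\overline\Omega$ lies in some $\cK_L$, with $L$ independent of $\eta$ and $\eps$. Under $P_0$,
\[
\Delta'=q(E)\Delta,\qquad E'=R(E),\qquad\hat B_0'=q(E)\hat B_0+\frac{\kappa(E)A^2}{B_*}\Big(\frac{R(E)}c+q(E)\,l(\Delta)\Big)^2,
\]
where $l$ is a linear functional of norm at most $2$. This system is smooth and triangular. In the scaled variables it converges in $C^2$, as $\eta\to0$, to the diagonal map with multipliers $q,\mu,q$. The other components of $P_0$ stay bounded in $C^{3/2}$ and converge uniformly to their values on the synchronized subspace. By interpolation, they converge in $C^{5/4}$.

\emph{Step 5: conclusion.} Choose $T$ so that the $O(\sqrt q)$ bound of Step 3 and $\mu$ are much smaller than both $\delta$ and the distance from $f(\overline D)$ to the complement of $D$. Choose $A$ and then $\eta$ so that $P_0$ is within $\delta/2$ of $(f,0)$ and sends $\overline\cU$ into $\cU$, with a margin independent of $\eps$. Proposition~\ref{prop:return}(i) transfers both properties to $P$, with $\delta$ in place of $\delta/2$, and gives the return time. The intermediate crossing has $E>1$ and so misses $\overline\cU$. Hence $P$ is the first return map, and it is injective by uniqueness of solutions. This proves (i).

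For (ii), require $\xi_i>0$, $\hat B_{r,-,\nu}\in(1,2)$ and $\hat B_{r,+,1}\in(B_+-1,B_+)$. Then $\hat B_{r,+,2}>1$ for every $s\in D$. For small $\eta$ all excitatory rates are positive, and $x_I=1+O(\eps^2)$.

For (iii), take $A$ so large that $\lambda\delta>v(E_*)\max\Phi+1$. Since $Y_j\to\lambda\ell_j(s)$ and $E\to E_*$ uniformly as $\eta\to0$, the claim follows from Proposition~\ref{prop:return}(ii), with $L$ large.
\end{proof}

\begin{corollary}\label{cor:manifold}
Let $a,c,\theta,\tau>0$, and let $g$ be a smooth diffeomorphism of a closed manifold $\mathcal M$. There is a graph whose E-I TLN has a return map with an attracting invariant $C^1$ copy of $\mathcal M$, on which the return map is as $C^1$-close to $g$ as prescribed. If $g$ is $C^1$ structurally stable, the two can be made topologically conjugate.
\end{corollary}

\begin{proof}
Embed $\mathcal M$ in $\R^d$, and let $D$ be a small tubular neighborhood with projection $\pi$. Apply Theorem~\ref{thm:universal} to a smooth extension of $g\circ\pi$. Then $\cU$ is a bundle over $\mathcal M$, and we use the graph transform~\cite{hps}. Over a section with Lipschitz constant at most one, the base map induced by $P$ is $O(\delta)$-close to $g$ in the Lipschitz norm, and is therefore a bi-Lipschitz homeomorphism. The image is thus a section with Lipschitz constant $O(\delta)$. The transform contracts distances between sections by a factor $O(\delta)$, so it has a fixed section, which attracts $\cU$. It contracts the slopes of tangent planes by a factor $O(\delta)$ as well, so the fixed section is $C^1$ by the fiber contraction theorem. These bounds involve only operator norms and do not depend on $n$.
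\end{proof}

\subsection{Markov switching between assemblies}

Consider a continuous-time Markov chain on $[m]$, with jump rates $Q_{ij}\ge0$ for $i\ne j$. Put $Q_i=\sum_{j\ne i}Q_{ij}$. In the next theorem, one unit of time for the chain corresponds to $N$ oscillations of the network.

\begin{theorem}[Markov switching]\label{thm:markov}
Let $a,c,\theta,\tau>0$ and $\delta>0$. For every sufficiently large integer $N$ there are a graph $G$, disjoint vertex sets $V_1,\dots,V_m$, and a trapping section $\cU$ with return time within $\delta$ of a constant $T\ge1$, such that each $x\in\cU$ has an itinerary $S_0,S_1,\dots\in[m]$ and the following hold.
\begin{enumerate}
\item[\textnormal{(i)}] \textnormal{(Assemblies.)} During oscillation $k$, at least one of $V_{S_k}$ and $V_{S_{k+1}}$ fires, and no other $V_l$ fires.
\item[\textnormal{(ii)}] \textnormal{(Order.)} For every $x$ and $k$, either $S_{k+1}=S_k$ or $Q_{S_kS_{k+1}}>0$.
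\item[\textnormal{(iii)}] \textnormal{(Statistics.)} For each state $l$ there is a nonempty open set $\cU_l\subset\cU$, contained in the positive orthant, on which $S_0=l$. Let $x$ be uniformly distributed in one of these sets. Condition on any values of $S_0,\dots,S_k$ of positive probability with $S_k=i$, $Q_i>0$, and either $k=0$ or $S_{k-1}\ne i$. Then the dwell time $N_k=\min\{\nu\ge1:S_{k+\nu}\ne i\}$ is almost surely finite, and for all $t\ge0$ and $j\ne i$,
\[
\Big|\,\mathbb P\big(N_k>Nt,\ S_{k+N_k}=j\ \big|\ S_0,\dots,S_k\big)-\frac{Q_{ij}}{Q_i}e^{-Q_it}\Big|<\delta .
\]
\item[\textnormal{(iv)}] \textnormal{(Chaos.)} The attracting set $\cA$ is uniformly hyperbolic, with one unstable direction. For each $i$ it contains a compact invariant set $\cA_i$ of positive topological entropy on which $V_i$ is the only assembly that fires. If $Q_i>0$, then $\cA_i$ is a chaotic saddle: it has a neighborhood that almost every orbit starting there leaves.
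\end{enumerate}
\end{theorem}

The proof applies Theorem~\ref{thm:universal} to an expanding map of a branched one-manifold, of the kind introduced by Williams~\cite{williams}. Each state is a circle that wraps many times around itself and a few times around the circles of its successors.

\paragraph{The model map.}
Let $K=N^2$. Introduce a letter $\alpha_i$ running from $i$ to $i$ for each state. For each pair with $Q_{ij}>0$, introduce two \emph{connecting} letters: $\beta_{ij}$, running from $i$ to $j$, and $\bar\beta_{ij}$, running from $j$ to $i$. Give $\alpha_i$, $\beta_{ij}$ and $\bar\beta_{ij}$ the \emph{label} $i$. Assign to each letter $e$ a word $e[0]\cdots e[K-1]$ of length $K$:
\begin{equation}\label{eq:subst}
\alpha_i\mapsto\alpha_i\Big(\prod_{j:\,Q_{ij}>0}\beta_{ij}\,\alpha_j^{\lceil NQ_{ij}\rceil}\,\bar\beta_{ij}\Big)\alpha_i\cdots\alpha_i,\qquad
\beta_{ij}\mapsto\alpha_i\,\beta_{ij}\,\alpha_j^{K-2},\qquad
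\bar\beta_{ij}\mapsto\alpha_j^{K-2}\,\bar\beta_{ij}\,\alpha_i .
\end{equation}
We take $N\ge3$ so large that the first word ends with at least three copies of $\alpha_i$. Each word is a path with the same endpoints as its letter.

Take a space $\R^{d-1}$ with coordinates $p$ and standard basis vectors $o_i$ for the states, $o_e$ for the connecting letters, and one more. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put $\zeta_{\alpha_i}\equiv o_i$. For a connecting letter $e$ running from $i$ to $j$, put
\[
\zeta_e(\varphi)=(1-\chi(\varphi))\,o_i+\chi(\varphi)\,o_j+\exp\!\Big(\!-\frac1{\varphi(1-\varphi)}\Big)o_e,\qquad0\le\varphi\le1 .
\]
These curves join smoothly along paths. Distinct letters give distinct points when $0<\varphi<1$. On $(\R/\mathbb Z)\times\R^{d-1}$, with $\varphi\in[0,1)$, define
\begin{equation}\label{eq:f}
f(\varphi,p)=\big(K\varphi,\ \zeta_{e[\lfloor K\varphi\rfloor]}(K\varphi-\lfloor K\varphi\rfloor)\big)\qquad\text{if }|p-\zeta_e(\varphi)|<3r .
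\end{equation}
For a small enough $r\le1/40$, this is well defined and smooth. Indeed, the curves are uniformly separated for $1/K\le\varphi\le1-1/K$. For the other angles, each curve is near one of the points $o_i$, and all curves near $o_i$ give the same value $(K\varphi,o_i)$.

Regard $\varphi$ and one plus the extra coordinate of $p$ as polar coordinates in a plane. This embeds the tubes in $\R^d$, with $p_1,\dots,p_m$ among the Cartesian coordinates. Multiply $f$ by a cutoff function that equals one on the tubes of radius $2r$ and has compact support in those of radius $3r$. We obtain a smooth map of $\R^d$, supported in $\{\max_{i\le m}p_i>2/5\}$. Let $D$ be the union of the open tubes of radius $r$, and let $D_i$ be the tube around $\alpha_i$. Then $f(\overline D)\subset D$.

\paragraph{The network.}
By a partition of unity, write $f=\sum_if_i$, where $f_i$ vanishes on $\{p_i\le2/5\}$. Approximate each $f_i$ as in the second part of Lemma~\ref{lem:approx}, on a cube containing $\overline D$. Apply Theorem~\ref{thm:universal} to the sum $\tilde f$ of these approximations. Let $V_i$ be the union of the groups $C_j$ that belong to terms approximating $f_i$, and put $\cU_i=D_i\times\Omega_+$.

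If the tolerance in Theorem~\ref{thm:universal} is small enough, $V_i$ does not fire in an oscillation that starts with $p_i\le1/4$. Also $\tilde f\ne0$ on $D$, so some $\ell_j$ is positive at each point, and some assembly fires in every oscillation.

Write $z=(p,w)$. For any prescribed $\delta_1>0$, we can arrange that
\begin{equation}\label{eq:P}
P(\varphi,z)=\big(K\varphi+\psi(\varphi,z),\ g(\varphi,z)\big),\qquad\|\psi\|_{5/4},\ \|g-g_0\|_{5/4}\le\delta_1,\qquad\partial_zg_0=0,
\end{equation}
where $g_0$ is the $z$-component of $(f,0)$. Below, implied constants depend on $f$, and hence on $N$, but not on $\delta_1$ or on the graph.

Define a continuous corrected angle by
\[
\Theta(x)=\varphi(x)+\sum_{k\ge0}K^{-k-1}\psi(P^kx)\pmod1 .
\]
It satisfies $\Theta\circ P=K\Theta$ and $|\Theta-\varphi|\le\delta_1$. Let $\Theta_k\in[0,1)$ represent $\Theta(P^kx)$, and let $\mathsf d_k=\lfloor K\Theta_k\rfloor$ be the base-$K$ digits of $\Theta(x)$. The following lemma is proved in Section~\ref{app:digits}.

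\begin{lemma}[Nearly independent digits]\label{lem:digits}
Let $\delta_1$ be small. On each circle $\{z=z_0\}$ in $D_i\times\Omega$, the map $\Theta$ is a homeomorphism onto $\R/\mathbb Z$. If $\varphi$ is uniformly distributed on this circle, then
\[
\mathbb P(\mathsf d_k=l\mid\mathsf d_0,\dots,\mathsf d_{k-1})=1/K+O(\delta_1),
\]
uniformly in $k$, $z_0$, the digit $l$, and the earlier digits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
\emph{Parts (i) and (ii).} Write $(\varphi_k,p^k)$ for the $(\varphi,p)$ coordinates of $P^kx$. For small $\delta_1$, we can choose a letter $e_0$ with $|p^0-\zeta_{e_0}(\Theta_0)|<2r$. On $D_i\times\Omega$ we choose $e_0=\alpha_i$. Define $e_{k+1}=e_k[\mathsf d_k]$, and let $S_k$ be the label of $e_k$. Part (ii) is immediate from~\eqref{eq:subst}. Moreover, whenever the label changes to $j$, the new letter is $\alpha_j$.

Suppose that $|p^k-\zeta_{e_k}(\Theta_k)|<2r$. By~\eqref{eq:f}, the $p$-component of $f(\Theta_k,p^k)$ is exactly $\zeta_{e_{k+1}}(\Theta_{k+1})$. Since $|\varphi_k-\Theta_k|\le\delta_1$, it follows that
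\begin{equation}\label{eq:shadow}
|p^{k+1}-\zeta_{e_{k+1}}(\Theta_{k+1})|=O(\delta_1)<r/2 .
\end{equation}
By induction this holds for all $k\ge0$.

If $V_l$ fires during oscillation $k$, then $p^k_l>1/4$, so the $l$-th coordinate of $\zeta_{e_k}(\Theta_k)$ is nonzero. Suppose that $l\ne i=S_k$. Then either $e_k=\beta_{il}$ and $\Theta_k>1/3$, or $e_k=\bar\beta_{il}$ and $\Theta_k<2/3$. As $K\ge9$, both cases give $e_{k+1}=\alpha_l$, so $l=S_{k+1}$. Since some assembly fires, (i) follows.

\emph{Part (iii).} First suppose that the digits are exactly independent and uniform. From $\alpha_i$, the next letter is $\alpha_j$, for $j\ne i$, with probability $\lceil NQ_{ij}\rceil/N^2$. It is a connecting letter with probability at most $2m/N^2$, and it is $\alpha_i$ otherwise. The first departure from $\alpha_i$ therefore occurs at a geometric time with parameter $Q_i/N+O(N^{-2})$. Independently of that time, it leads directly to $\alpha_j$ with probability $Q_{ij}/Q_i+O(1/N)$. These two error constants depend only on the chain. For all large $N$, the estimate in (iii) thus holds for this ideal process with error below $\delta/4$, uniformly in $t$. Fix such an $N$. Choose $k_0$ so that, in every non-absorbing state, the ideal dwell time exceeds $k_0$ with probability below $\delta/4$.

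The uniform measure on $\cU_l$ is a mixture of uniform measures on circles $\{z=z_0\}$. The bound of Lemma~\ref{lem:digits} is uniform in $z_0$, so it holds for this measure too. The conditioning event in (iii) is determined by $\mathsf d_0,\dots,\mathsf d_{k-1}$, and $e_k=\alpha_i$ on it. For small $\delta_1$, the conditional law of the next $k_0$ digits is within $\delta/4$ of uniform in total variation. The actual and ideal visits can then be coupled to agree with probability at least $1-\delta/2$. This proves the estimate for all $k$ at once.

If $Q_i>0$, every letter with label $i$ has a digit that changes the label. That digit has conditional probability at least $1/(2K)$, so the dwell time is almost surely finite.

\emph{Part (iv).} Let $L=1+\sup|\partial_\varphi g_0|$. Give tangent vectors $(\dot\varphi,\dot z)$ the norm $\max(4L|\dot\varphi|,|\dot z|)$, and mark their images under $DP$ with primes. By~\eqref{eq:P}, for small $\delta_1$,
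\[
\begin{aligned}
|\dot z|\le4L|\dot\varphi|&\quad\Longrightarrow\quad|\dot\varphi'|\ge(K-1)|\dot\varphi|\ \text{ and }\ |\dot z'|\le2L|\dot\varphi|,\\
|\dot z|\ge4L|\dot\varphi|&\quad\Longrightarrow\quad|\dot z'|\le\tfrac12|\dot z| .
\end{aligned}
\]
The first cone is strictly invariant and expanded under $DP$. The complementary cone is therefore strictly invariant under $DP^{-1}$, and the second line shows that $DP^{-1}$ expands it. The cone criterion~\cite[Section~6.4]{kh} says that a compact invariant set with such cones is uniformly hyperbolic. The unstable dimension is one.

Let $\cA_i$ consist of the points of $\cA$ whose full orbit satisfies $|p-o_i|\le r/2$. This set is compact and invariant, and $V_i$ is the only assembly that fires on it. Let $\mathcal C$ be the Cantor set of angles whose digits all lie in $\{K-3,K-2\}$. By Lemma~\ref{lem:digits}, each angle in $\mathcal C$ equals $\Theta(x)$ for some $x$ on the circle $\{p=o_i,\ w=0\}$. Such a point has $e_k=\alpha_i$ for all $k$. Let $\mathcal Y$ be the closure of the union of these forward orbits. By~\eqref{eq:shadow}, the invariant set $\bigcap_kP^k(\mathcal Y)$ lies in $\cA_i$. By compactness, $\Theta$ maps it onto $\mathcal C$. It thus has the full shift on two symbols as a factor, and $\cA_i$ has entropy at least $\log2$.

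Finally, suppose that $Q_i>0$. The finiteness argument in (iii) applies to every circle in $D_i\times\Omega$. So almost every point of this neighborhood of $\cA_i$ reaches a letter $\alpha_j$ with $j\ne i$. By~\eqref{eq:shadow}, its orbit has then left the neighborhood.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that identical neurons, one synaptic weight, constant input and a single inhibitory neuron suffice to approximate any finite Markov model of metastable activity. When the chain is a path or a cycle, Theorem~\ref{thm:markov} gives an assembly version of SCOs. The order of the states is fixed, the dwell times are irregular, and the transient states carry chaotic saddles. For general chains, the same deterministic mechanism also makes choices with prescribed probabilities.

On paths and cycles, Zang and Curto found SCOs only for $c>a+1$ and $c>1+1/\tau$. For switching between assemblies in larger graphs, neither condition is needed. More generally, by Corollary~\ref{cor:manifold}, no condition on the parameters alone can exclude a given structurally stable diffeomorphism from occurring on an attractor. A rule that does so must also refer to the graph.

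Two restrictions in Theorem~\ref{thm:markov} are forced by the model. First, the trapping region cannot attract almost every orbit for all parameters. If $a+1<c<1+1/\tau$, every vertex of every graph supports a stable singleton fixed point, by Rules 3 and 6 and the stability criterion of~\cite{zc}. Second, $G$ cannot in general be the transition graph of the chain. If $j$ and $k$ have the same in-neighbors, the hyperplane $x_j=x_k$ is invariant, so the sign of $x_j-x_k$ never changes. At such a fork, the network cannot favor $j$ on one visit and $k$ on the next.

Our proof gives no practical bound on the size of $G$. It would be interesting to know how few neurons can make a repeated random choice, and whether the construction survives when the edges between groups are drawn at random.

\section{Appendix}

We first prove a regularity estimate for threshold-linear flows that does not depend on the dimension. We then prove Proposition~\ref{prop:return} and Lemmas~\ref{lem:approx} and~\ref{lem:digits}.

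\subsection{Regularity of threshold-linear flows}

The vector field is only Lipschitz, and an orbit may touch a threshold tangentially. The next lemma allows such tangencies when they are quadratic.

\begin{lemma}\label{lem:reg}
Consider $\xi'=\mathsf A\xi+\mathsf b+\mathsf C[\mathsf D\xi]_+$ in any dimension, with constant $\mathsf A,\mathsf b,\mathsf C,\mathsf D$ of norm at most $L$. Let $\cK$ be a convex set of initial conditions of norm at most $L$. Suppose that along every solution starting in $\cK$, each component $g_i$ of $\mathsf D\xi$ satisfies
\begin{equation}\label{eq:sublevel}
|\{t\in[0,L]:|g_i(t)|\le\eta\}|\le L\eta^{1/2}\qquad\text{for all }\eta>0 .
\end{equation}
Then the flow is $C^{3/2}$ on $[0,L]\times\cK$, with norm bounded in terms of $L$ alone. Its derivative with respect to the initial condition is invertible.
\end{lemma}

\begin{proof}
Fix a solution starting in $\cK$, and let $\chi(t)$ be the diagonal matrix with entries $1_{\{g_i(t)>0\}}$. Let $\mathsf J$ solve $\mathsf J'=(\mathsf A+\mathsf C\chi\mathsf D)\mathsf J$ with $\mathsf J(0)=\mathrm{Id}$. It is bounded, invertible, and Lipschitz in $t$.

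Take a second solution at initial distance $r$. The difference $\Delta(t)$ is $O(r)$, and it satisfies $\Delta'=(\mathsf A+\mathsf C\hat\chi\mathsf D)\Delta$. Here $\hat\chi$ is diagonal, with entries in $[0,1]$ given by difference quotients of the ReLU. We may take $\hat\chi_i=\chi_i$ unless $|g_i|=O(r)$. For any matrix $\hat\chi$ with these properties and any bounded vector function $Y$, we have
\[
\Big|\int_0^t\mathsf C(\hat\chi-\chi)\mathsf DY\Big|\le L^2\sup|Y|\,\max_i\int_0^L|\hat\chi_i-\chi_i|=O(r^{1/2})\sup|Y| .
\]
The maximum stands outside the integral because $\mathsf C$ is constant. This is why the dimension does not enter.

Gronwall's inequality now gives $\Delta(t)=\mathsf J(t)\Delta(0)+O(r^{3/2})$, so $\mathsf J$ is the derivative of the flow. The indicator matrix of the second solution is also an admissible $\hat\chi$. The same estimate therefore shows that the two matrices $\mathsf J$ differ by $O(r^{1/2})$. Finally, the time derivative of the flow is the vector field along the solution, which is Lipschitz in time and in the initial condition.
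\end{proof}

Suppose in addition that these solutions cross a coordinate hyperplane at a continuously varying time in $(0,L)$, with normal speed at least $1/L$. By the implicit function theorem, the crossing time and the crossing point then also have $C^{3/2}$ norms bounded in terms of $L$.

\subsection{Proof of Proposition~\ref{prop:return}}\label{app:return}

In the differential equations below, $O(\eps)$ denotes a function of the rescaled state whose size and Lipschitz constant on bounded sets are $O(\eps)$. Constants may depend on the data of the graph, on $L$ and on $\Lambda$.

Table~\ref{tab:groups} gives $c\sum_ix_i=E+O(\eps)$ and $\sum_{i\in H}x_i=O(\eps^2)$. We will see that $E$ stays bounded away from zero, so the inhibitory neuron is always above threshold. Differentiating $u$ then gives
\begin{equation}\label{eq:u}
\dot u=\frac{1-u-E}\tau+a\sum_{i\in H}[y_i]_++O(\eps).
\end{equation}

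We divide the oscillation into four stages. In each stage we delete the threshold terms of the neurons declared to be off, and we justify this afterwards. Each rescaled system has the form in Lemma~\ref{lem:reg}, with norms bounded uniformly in $\eps$, since sums over large groups enter only as bounded multiples of averages. Dropping the $O(\eps)$ terms gives a limit system on the same space. By Gronwall's inequality, solutions of the two systems and their velocities differ by $O(\eps)$ over bounded times. Below, $v$, $q$ and $E^+$ are evaluated at the initial value of $E$.

\paragraph{Stage 1: the burst.}
Put $u=\eps^2U$ and measure time in units of $\eps^2$. By~\eqref{eq:inputs}, the rescaled inputs are
\[
g_i=\eps^{-2}y_i=U+Y_j(B)+c_i\eps^2X_i\quad(i\in C_j),\qquad g_i=\eps^{-1}y_i=Z_b(X)+O(\eps)\quad(i\in R_b).
\]
We have $a|H_0|\eps^2=\gamma+O(\eps^2)$, and $H\setminus H_0$ has bounded size. Hence
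\[
X_i'=[g_i]_+-\eps^2X_i,\qquad B_i'=\eps[g_i]_+-\eps^2B_i,\qquad U'=\frac{1-E}\tau+\gamma\av{[g]_+}_{H_0}+O(\eps).
\]
In the limit system, $B$ is constant and $(U,E)$ solves~\eqref{eq:burst}, because $Y_0=0$. The stage starts at $U=-\Lambda$ and ends when $U$ returns to $-\Lambda$, with speed $-\rho v+O(\eps)$. Provided $\Lambda>\max_j|Y_j(B)|$, the state at the end is, up to $O(\eps)$,
\[
X_i^+=X_i+F(Y_j(B),E)\quad(i\in C_j),\qquad B\text{ unchanged}.
\]

We check~\eqref{eq:sublevel}. In the limit $X$ is nondecreasing, so the relays satisfy $g_i\ge1/(2L)$ throughout. For $i\in C_j$ we have $g_i'=U'+O(\eps)=v\Phi'+O(\eps)$. Fix a closed interval around the maximum of $\Phi$ on which $\Phi>0$ and $\Phi''<0$. On each side of it, $g_i'$ has constant sign and is bounded away from zero. On the interval itself all pacemaker neurons are on, so
\[
g_i'=(1-E)/\tau+\gamma U+O(\eps),\qquad E'=cU+O(\eps).
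\]
The error terms have Lipschitz constant $O(\eps)$ along the solution. Hence $g_i'$ is Lipschitz, and almost everywhere
\[
g_i''=\gamma U'-cU/\tau+O(\eps)=v\Phi''+O(\eps),
\]
which is negative and bounded away from zero. The monotone pieces contribute $O(\eta)$ to~\eqref{eq:sublevel}, and the uniformly concave piece contributes $O(\eta^{1/2})$. This proves~\eqref{eq:sublevel}, with a constant independent of $\eps$.

\paragraph{Stage 2: the relays turn off.}
Declare all neurons of $C_0,\dots,C_J$ off. Put $u=\eps U$ and measure time in units of $\eps$. With $g_i=U+Z_b(X)+O(\eps)$ for $i\in R_b$, we get
\[
X'=-\eps X,\qquad B_i'=[g_i]_+-\eps B_i,\qquad U'=(1-E)/\tau+O(\eps).
\]
Now $E=E^++O(\eps)$, so $U$ falls from $-\Lambda\eps$ to $-\Lambda$ at speed $\rho v+O(\eps)$. The derivatives $g_i'$ are negative and bounded away from zero, which gives~\eqref{eq:sublevel}. We have $Z_b(X^+)\ge1/L$. Provided $\Lambda>Z_b(X^+)$, the variable $B_i$ gains
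\[
\int_0^\infty[Z_b(X^+)-\rho vt]_+\,dt+O(\eps)=\frac{Z_b(X^+)^2}{2\rho v}+O(\eps).
\]

\paragraph{Stage 3: the silence.}
Declare all excitatory neurons off. In the original time the system is affine:
\[
\dot X=-X,\qquad\dot B=-B,\qquad\tau\dot u=1-u-E+O(\eps).
\]
In the limit, $u$ is negative on $(0,t(E))$ and has simple zeros at both ends. So the actual $u$ leaves $-\Lambda\eps$ downward and first returns to it at time $t(E)+O(\eps)$, transversally. Both $X$ and $B$ are multiplied by $q+O(\eps)$.

\paragraph{Stage 4: the relays turn on.}
The equations are those of Stage 2, with the pacemaker variable now equal to $R(E)+O(\eps)$. The variable $U$ rises from $-\Lambda$ to $-\Lambda\eps$ at speed $v(R(E))+O(\eps)$, so~\eqref{eq:sublevel} holds again. The variable $B_i$ gains $Z_b(qX^+)^2/(2v(R(E)))+O(\eps)$. The stage ends on $\Sigma$.

\paragraph{The off-neuron conditions.}
In the limit, the values of $X$ and $B$ throughout the four stages are bounded by a constant that does not depend on $\Lambda$. Choose $\Lambda$ to exceed the resulting bounds on $|Y_j|$ and $|Z_b|$ by at least $2$. For small $\eps$, equation~\eqref{eq:inputs} shows that all neurons of $C_0,\dots,C_J$ are off whenever $u\le-\Lambda\eps^2$, which covers Stages 2--4. It also shows that the relays are off whenever $u\le-\Lambda\eps$, which covers Stage 3. The pacemaker variable stays above $\min(E,R(E))-O(\eps)>0$. So the orbit we constructed solves~\eqref{eq:model}.

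\paragraph{Conclusion.}
Composing the four stages gives, up to $O(\eps)$,
\[
X'=qX^+,\qquad B_i'=qB_i+\frac{qZ_b(X^+)^2}{2\rho v}+\frac{Z_b(X')^2}{2v(R(E))}.
\]
This is~\eqref{eq:P0}. Thus $P-P_0=O(\eps)$ uniformly, and the return time is $t(E)+O(\eps)$.

By Lemma~\ref{lem:reg} and the remark after it, the map of each stage is a local diffeomorphism with $C^{3/2}$ norm bounded uniformly in $\eps$. For Stage 1 we use the convex set $\cK_L$. For Stages 2--4 we apply the lemma to the truncated systems, on bounded convex sets where $E$ ranges over a compact subinterval of $(1,\infty)$ or of $(0,1)$. Hence $P$ is bounded in $C^{3/2}$. So is $P_0$, by the regularity of $F$. We run the whole argument on $\cK_{2L}$, which contains a neighborhood of $\cK_L$ of radius independent of $\eps$. Interpolation then proves (i).

A neuron of $C_j$ can fire only in Stage 1. There the maximum of its rescaled input is $Y_j(B)+v\max\Phi+O(\eps)$. This proves (ii).\qed

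\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

It suffices to treat scalar functions. In the first assertion, call every affine $\ell$ admissible. In the second, call $\ell$ admissible if it is negative on $\cD\cap\{s_i\le1/4\}$. Let $\mathcal R$ be the closed span in $C^{5/4}(\cD)$ of the functions $[\ell]_+^2$, for admissible $\ell$ with integer coefficients.

The map $\ell\mapsto[\ell]_+^2$ is continuous into $C^{5/4}(\cD)$, by interpolation. It is positively homogeneous, and admissibility is an open condition. So $\mathcal R$ contains $[\ell]_+^2$ for every admissible $\ell$ with real coefficients. If $\psi$ is smooth and vanishes on $(-\infty,t_0]$, Taylor's formula gives
\[
\psi(k\cdot s)=\frac12\int_{t_0}^\infty\psi'''(t)\,[k\cdot s-t]_+^2\,dt .
\]
Hence $\psi(k\cdot s)\in\mathcal R$ whenever $k\cdot s-t_0$ is admissible.

For the first assertion, this shows that $\mathcal R$ contains all powers of linear forms. These span the polynomials, which are dense in $C^2(\cD)$.

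For the second, take $t_0=1/3$ and $k\cdot s=s_i+\sum_{r\ne i}k_rs_r$, with the $k_r$ small. As in~\cite{llps}, we differentiate with respect to the $k_r$ at zero. The difference quotients converge in $C^2(\cD)$, so $\mathcal R$ contains $\psi^{(|\alpha|)}(s_i)s^\alpha$ for every monomial $s^\alpha$ in the other variables. Every smooth function vanishing on $(-\infty,1/3]$ is the $|\alpha|$-th derivative of another such function. Therefore $\mathcal R$ contains $\chi(s_i)\pi(s)$ for every polynomial $\pi$ and every smooth $\chi$ vanishing on $(-\infty,1/3]$. Choose $\chi=1$ on $[2/5,\infty)$, and let $\pi$ tend to the given function $f$ in $C^2(\cD)$. Then $\chi\pi\to\chi f=f$.\qed

\subsection{Proof of Lemma~\ref{lem:digits}}\label{app:digits}

This is a bounded distortion argument. Lift angles to $\R$ and write $P^k(\varphi,z_0)=(\varphi_k,z_k)$. Let $\sigma_k=dz_k/d\varphi_k$, so that $\sigma_0=0$. By~\eqref{eq:P},
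\[
\frac{d\varphi_{k+1}}{d\varphi_k}=K+a_k,\qquad a_k=\partial_\varphi\psi+\partial_z\psi\,\sigma_k,\qquad\sigma_{k+1}=\frac{\partial_\varphi g+\partial_zg\,\sigma_k}{K+a_k}.
\]
For small $\delta_1$, induction gives $|\sigma_k|\le1+\sup|\partial_\varphi g_0|$ and $|a_k|=O(\delta_1)\le1$. In particular, each image of the lifted circle is a graph over $\varphi_k$ with a uniform Lipschitz constant.

Let $H_k=[\sigma_k]_{1/4}$, where $\sigma_k$ and $a_k$ are regarded as functions of $\varphi_k$. Since $|\partial_zg|\le\delta_1$, the same formulas give
\[
[a_k]_{1/4}\le C\delta_1(1+H_k),\qquad H_{k+1}\le C+C\delta_1H_k .
\]
For $C\delta_1\le1/2$ we obtain $H_k\le2C$ and $[a_k]_{1/4}=O(\delta_1)$ for all $k$.

The lift of $\Theta$ on the circle satisfies $|K^k\Theta-\varphi_k|\le\delta_1$. If two initial angles differ by $h>0$, their values of $\varphi_k$ differ by at least $(K-1)^kh$. It follows that $\Theta$ is strictly increasing. It is continuous and has degree one, so it is a homeomorphism.

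Prescribing the first $k$ digits therefore selects an interval $I$, on which $K^k\Theta$ runs from an integer $j$ to $j+1$. The interval $\varphi_k(I)$ has length $1+O(\delta_1)$. Its part corresponding to $\mathsf d_k=l$ has length $1/K+O(\delta_1)$. For $i\le k$, the interval $\varphi_i(I)$ has length at most $2(K-1)^{i-k}$. Hence the oscillation over $I$ of
\[
\log\frac{d\varphi_k}{d\varphi}=\sum_{i<k}\log(K+a_i)
\]
is at most $O(\delta_1)\sum_{i<k}(K-1)^{(i-k)/4}=O(\delta_1)$. The relative length of $\{\mathsf d_k=l\}$ in $I$ is thus $1/K+O(\delta_1)$, with a constant independent of $k$, $I$ and $z_0$.\qed

\end{document}
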